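# Rank-Sum Cross-Validation Recovers the Lasso Support up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-sum based robust model selection (RSR; Cai, 2023) returns a confidence set of good predictors for heavy-tailed data. In simulations it also does something it was not designed for: a Lasso tuned by RSR often selects exactly the true variables. We explain this and determine where it stops. For the Huber Lasso with Gaussian design and symmetric noise without moments, RSR with screening has a sharp threshold for support recovery. With $s$ active variables among $p$ and an isotropic design, the threshold is $s\log(s\log p)=C_*\sqrt n$ for an explicit constant $C_*$. The dimension thus enters only through $\log\log p$. Recovery is caused by a Hájek projection that the RSR bootstrap omits, and restoring it can destroy recovery. The proof rests on a second-order description of the Lasso path, which gives the exact amount of prediction accuracy that must be sacrificed to obtain the true support.

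*Key words and phrases:* Cross-validation; Heavy-tailed data; Phase transition; Support recovery.

## 1 Introduction

The Lasso is used both to predict and to select variables, and the two tasks call for different penalties. Under an irrepresentable condition, a suitable penalty recovers the support once $n$ exceeds a multiple of $s\log p$ (Zhao and Yu, 2006; Wainwright, 2009). The penalty that predicts best, however, generally admits false variables (Meinshausen and Bühlmann, 2006; Leng, Lin and Wahba, 2006). Calibration schemes aimed at selection have therefore used other criteria, such as the sup-norm error (Chichignoud, Lederer and Wainwright, 2016).

Another approach keeps the prediction criterion and takes the sparsest model that is not significantly worse than the best. Examples are the one-standard-error rule (Breiman et al., 1984) and cross-validation with confidence (Lei, 2020). The RSR method of Cai (2023) is a heavy-tailed counterpart, which compares validation losses by rank sums. In Table 3 of that paper, RSR finds the exact support in 34% to 90% of the runs, while its three competitors never exceed 19%. The theory given there concerns coverage of the best predictor and does not account for this gap.

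We ask why RSR recovers the support, and for which $(n,p,s)$. The answer comes from comparing two quantities. The first is the excess risk that RSR tolerates. We show that it is an explicit multiple of $n^{-1/2}$, which depends on the noise only through its density at zero. The second is the excess risk that the Lasso must incur to remove its last false variable. For an isotropic design we show that it is $(2+o_P(1))\sigma^2s\log(s\log p)/n$, where $\sigma^2$ is the asymptotic variance of the Huber estimator. RSR succeeds when the first quantity is the larger one, and fails when it is the smaller one.

The closest work on the second quantity is by Bellec (2018) and van de Geer (2018). They prove lower bounds for the Lasso risk that match upper bounds to first order in suitable regimes, and Bellec locates a critical penalty below which the risk deteriorates. For cross-validation, Chetverikov, Liao and Chernozhukov (2021) bound the risk and the model size up to logarithmic factors. First-order information is not enough here, because the cost of exact recovery is negligible relative to the risk whenever $\log s=o(\log p)$. We obtain this cost with its exact constant, for correlated designs and without moment conditions. To our knowledge it is new even for least squares with Gaussian noise. The proof uses the test vectors behind Bellec's noise barrier and the primal-dual witness of Wainwright (2009).

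## 2 Methodology

### 2.1 Preliminary

We observe $n$ independent copies of $Y=X^T\beta^*+\varepsilon$, with $X\in\mathbb R^p$. Let $S$ be the support of $\beta^*$, $s=|S|\ge1$, $z=\operatorname{sign}(\beta^*_S)$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. Fix $K>0$, and let $\ell$ be the Huber loss, with derivative $\psi(x)=\max\{-K,\min(x,K)\}$. The Huber Lasso is any minimizer
$$
\hat\beta_\lambda\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell(Y_i-X_i^T\beta)+\lambda\|\beta\|_1,\qquad\lambda>0 .
$$
We impose the following conditions, with fixed positive constants $C_0,\eta,\gamma$.

**(C1)** $X\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $\rho=\Sigma_{S^cS}\Sigma_{SS}^{-1}z$ satisfies $\|\rho\|_\infty\le1-\eta$.

**(C2)** $\varepsilon$ is independent of $X$ and has a fixed symmetric Lipschitz density $g$ with $g(0)>0$.

**(C3)** $p\ge\max(n^\gamma,s^{1+\gamma})$, $s\log^7p=o(n)$, and $\beta_{\min}^2/(s\log p/n+n^{-1/2})\to\infty$.

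Cauchy noise is allowed. The proofs also cover least squares, $K=\infty$, if $E\varepsilon^4<\infty$. The risk of an estimator is $\|\hat\beta-\beta^*\|_\Sigma^2$, where $\|h\|^2_\Sigma=h^T\Sigma h$. We write
$$
a=P(|\varepsilon|\le K),\quad\sigma^2=\frac{E\psi(\varepsilon)^2}{a^2},\quad\kappa=g(0)^2,\quad L=\log p,\quad H=\log(sL).
$$
The abbreviation "w.h.p." means with probability tending to one.

### 2.2 The RSR algorithm

Fix $V\ge2$ and $\alpha\in(0,1/2)$, and split the data into $V$ folds of equal size. For a candidate $m\in\mathcal M$, let $\hat\beta_m^{(v)}$ be its fit without fold $v$. For $i$ in fold $v$, put $A_{m,i}=|Y_i-X_i^T\hat\beta_m^{(v)}|$. The squared loss and the Huber loss give the same ranks as these residuals. Define
$$
\hat\mu_{m,j}=\frac1{n^2}\sum_{i,l}\mathbb 1\{A_{m,i}<A_{j,l}\}-\frac12 ,
$$
$$
T^*_{m,j}=\frac1{\sqrt n}\sum_i\Big[\frac1n\sum_l\mathbb 1\{A_{m,i}<A_{j,l}\}-\frac12-\hat\mu_{m,j}\Big]e_i ,\tag{1}
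$$
where the $e_i$ are independent standard normal multipliers. For a set $\hat J_m$ of competitors, let
$$
T_m=\sqrt n\min_{j\in\hat J_m}\hat\mu_{m,j},\qquad
\hat p_m=P\Big(\min_{j\in\hat J_m}T^*_{m,j}<T_m\,\Big|\,\text{data}\Big),
$$
with $\hat p_m=1$ if $\hat J_m$ is empty. The confidence set is $\hat{\mathcal M}=\{m:\hat p_m\ge\alpha\}$. This is the $V$-fold algorithm printed in Cai (2023, Section 2.4), with evident misprints in indices and scaling corrected and with Monte Carlo error ignored.

*Without screening*, $\hat J_m=\mathcal M\setminus\{m\}$. *With screening*, $\hat J_m$ may be any data-dependent set such that, for a constant $C$,
$$
\{j\ne m:\hat\mu_{m,j}\le0\}\subset\hat J_m\subset\{j\ne m:\hat\mu_{m,j}\le C\sqrt{\log n/n}\}.
$$
For polynomially many candidates, this includes the rule of Cai (2023, Section 2.5) with any bounded positive variance estimate. Put
$$
c^-=\frac{\Phi^{-1}(1-\alpha)}{\sqrt{12}},\qquad
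c^+=\begin{cases}c^-&\text{with screening},\\ \sqrt{\log(1/\alpha)/2}&\text{without screening}.\end{cases}
$$

### 2.3 The excess risk that RSR tolerates

Our first result applies to arbitrary linear predictors. Let $\bar R_m=V^{-1}\sum_v\|\hat\beta_m^{(v)}-\beta^*\|_\Sigma^2$ and $\bar R_{\min}=\min_m\bar R_m$. The excess risk of candidate $m$ is $x_m=\bar R_m-\bar R_{\min}$.

**Theorem 2.1.** *Assume $X\sim N(0,\Sigma)$, (C2) and $|\mathcal M|\le n^{C_0}$. Suppose that $\bar R_{\min}=O_P(r^2)$, where $r\ge n^{-1/4}$ and $r\log n\to0$. Then there is $\epsilon_n=o_P(1)+O_P(\sqrt n\,r^3)$ such that, w.h.p.,*
$$
\{m:\kappa\sqrt n\,x_m\le c^--\epsilon_n\}\subset\hat{\mathcal M}\subset\{m:\kappa\sqrt n\,x_m\le c^++\epsilon_n\}.
$$

A rank-sum statistic has two Hájek projections. For two good candidates they nearly cancel, and the sampling error of $\hat\mu_{m,j}$ is $o_P(n^{-1/2})$. The bootstrap (1) retains only one of them, so its variance tends to $1/12$ instead of zero. RSR therefore acts as a one-standard-error rule on the rank scale.

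### 2.4 The threshold for support recovery

Now let the candidates be Huber Lasso fits on a fine grid of penalties.

**(C4)** $\mathcal M\subset(0,\infty)$ is deterministic, has at most $n^{C_0}$ points, and meets every subinterval of $(0,1]$ of length $1/n$.

As in Cai (2023, Section 4.2), we take $\hat\lambda=\max\hat{\mathcal M}$ and refit on all the data with the penalty $\sqrt{1-1/V}\,\hat\lambda$. An empty confidence set counts as a failure.

Let $\Omega=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$ and $q=z^T\Sigma_{SS}^{-1}z$. With $G\sim N(0,1)$, define
$$
N(t)=\sum_{j\notin S}P\big(|\Omega_{jj}^{1/2}G+t\rho_j|>t\big).
$$
This is approximately the expected number of null variables whose scores exceed the penalty $a\sigma t/\sqrt n$. The function $N$ is strictly decreasing. Let $t_k$ solve $N(t_k)=k$, let $t_*=t_{sL}$, and put
$$
\Pi_n=\frac{\sigma^2q\,(t_1^2-t_*^2)}{n},\qquad\Theta_n=\frac V{V-1}\,\kappa\sqrt n\,\Pi_n .
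$$
Lemma A.1 gives $\Pi_n\asymp sH/n$ for every design satisfying (C1).

**Theorem 2.2.** *Assume (C1)–(C4).*

*(i) If $\limsup\Theta_n<c^-$, then w.h.p. the RSR-tuned estimator has the same signed support as $\beta^*$.*

*(ii) If $\liminf\Theta_n>c^+$, then w.h.p. no penalty in $\hat{\mathcal M}$ gives a refit with support $S$.*

*(iii) With screening, if $s\log p=o(\sqrt n)$, then $\hat\lambda=(1+o_P(1))\,a\{c^-/(\kappa q)\}^{1/2}n^{-1/4}$.*

With screening $c^-=c^+$, so the threshold is sharp. For $\Sigma=I$ we have $q=s$ and $t_1^2-t_*^2\sim2H$, and the threshold becomes
$$
s\log(s\log p)=C_*\sqrt n,\qquad C_*=\Big(1-\frac1V\Big)\frac{\Phi^{-1}(1-\alpha)}{4\sqrt3\,\sigma^2g(0)^2}.
$$

**Remark 1.** The dimension hardly matters. For $p=n^b$ with any $b\ge1$, the critical sparsity is asymptotic to $2C_*\sqrt n/\log n$. For $p=\exp(n^b)$ with $b<1/14$, it is smaller only by the factor $1+2b$. As $K\to0$, we have $\sigma^2g(0)^2\to1/4$, so $C_*$ has the same limit for every noise law.

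The Gaussian approximation in Cai (2023, Section 3) uses both projections. The corresponding *two-projection bootstrap* adds $n^{-1}\sum_l\mathbb 1\{A_{m,l}<A_{j,i}\}-1/2-\hat\mu_{m,j}$ to the bracket in (1). It behaves differently.

**Theorem 2.3.** *Assume (C1)–(C4), $p\le n^{C_0}$, $s\le\sqrt n$ and $s/n^{3/8}\to\infty$. If RSR is run with screening and the two-projection bootstrap, then w.h.p. no penalty in $\hat{\mathcal M}$ gives a refit with support $S$.*

Hence, for $n^{3/8}\ll s\ll\sqrt n/\log n$, the recovery probability tends to one under (1), and to zero once the second projection is restored.

## 3 The Prediction Cost of Exact Support Recovery

This section concerns the Lasso path on a single sample of size $n$. Write $\lambda=a\sigma t/\sqrt n$, $R(t)=\|\hat\beta_\lambda-\beta^*\|^2_\Sigma$ and $R_*=\inf_{t>0}R(t)$.

**Theorem 3.1.** *Under (C1)–(C3),*
$$
\inf\{R(t):\operatorname{supp}\hat\beta_\lambda=S\}-R_*=(1+o_P(1))\,\Pi_n .
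$$
*For $\Sigma=I$, the right side is $(2+o_P(1))\sigma^2s\log(s\log p)/n$.*

Shrinkage of the true coefficients costs about $\sigma^2qt^2/n$. A false variable typically exceeds its threshold by a small margin and costs only order $1/(nL)$. The two effects balance when $N(t)$ is of order $sL$, whereas exact recovery begins when $N(t)$ is of order one. Since $\log N(t)$ is roughly linear in $t^2$, the two values of $t^2$ differ by order $\log(sL)$.

The next theorem makes this precise along the whole path. For $\nu=0$ or $\nu=n^{-1/2}$, put
$$
r^2=\frac{sL}n+\nu,\qquad\omega=\frac{sH}n+\nu,\qquad t_+^2=\frac{C_1nr^2}s .
$$

**Theorem 3.2.** *Assume (C1)–(C3), and let $C_1$ be a sufficiently large constant.*

*(a) $R_*=(1+o_P(1))\sigma^2qt_*^2/n$. Uniformly over $t\in[t_*,t_+]$,*
$$
R(t)-R_*=(1+o_P(1))\frac{\sigma^2q(t^2-t_*^2)}n+o_P(\omega).
$$

*(b) W.h.p., $R(t)\ge cC_1r^2$ for all $t\ge t_+$, where $c>0$ does not depend on $C_1$.*

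*(c) Fix a sufficiently small $\delta>0$. W.h.p., $\operatorname{sign}\hat\beta_\lambda=\operatorname{sign}\beta^*$ whenever $t_1^2+\delta H\le t^2\le t_+^2$, and $\operatorname{supp}\hat\beta_\lambda\ne S$ whenever $t^2\le t_1^2-\delta H$.*

By (c), some penalty recovers the support throughout the range (C3). The failure in Theorem 2.2(ii) is therefore due to the tuning rule.

## 4 Comparison with Published Simulations

Theorem 2.1 suggests that the excess squared prediction error of RSR should lie between $c^-/(\kappa\sqrt n)$ and $\sqrt{\log(1/\alpha)/2}/(\kappa\sqrt n)$. Below we compare this interval, at $\alpha=0.1$, with the differences between the RSR and CV columns of Table 4 in Cai (2023).

| $(n,p)$ | Noise | Interval from Theorem 2.1 | Reported differences (three designs) |
|---|---|---|---|
| (200, 200) | Student, 2 df | [0.21, 0.61] | 0.57, 0.49, 0.54 |
| (200, 200) | Student, 3 df | [0.19, 0.56] | 0.39, 0.39, 0.35 |
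| (400, 2000) | Student, 2 df | [0.15, 0.43] | 0.33, 0.33, 0.36 |
| (400, 2000) | Student, 3 df | [0.14, 0.40] | 0.26, 0.19, 0.25 |

All twelve values lie in the interval, though above its lower end, which is the limit under screening. This is only an illustration, since those experiments use small samples, an adaptive Huber parameter and 50 penalties.

## 5 Discussion

RSR recovers the support when its tolerance, of order $n^{-1/2}$, exceeds the cost $\Pi_n$ of removing all false variables. Its success in selection thus comes with a loss in prediction. When $\Theta_n\to0$, it gives up much more accuracy than recovery requires.

Several questions remain open. Without screening, we locate the threshold only between two constants. The exponents $7$ in (C3) and $3/8$ in Theorem 2.3 come from our error bounds, and we do not claim that they are optimal. Non-Gaussian designs, skewed noise and weak signals would need further arguments.

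## References

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Cai, Z. (2023). Robust model selection with application in single-cell multiomics data. arXiv:2305.05714.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* 49.

Chichignoud, M., Lederer, J. and Wainwright, M. J. (2016). A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *J. Mach. Learn. Res.* 17.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.

Lei, J. (2020). Cross-validation with confidence. *J. Amer. Statist. Assoc.* 115.

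Leng, C., Lin, Y. and Wahba, G. (2006). A note on the Lasso and related procedures in model selection. *Statist. Sinica* 16.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

van de Geer, S. (2018). On tight bounds for the Lasso. *J. Mach. Learn. Res.* 19.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change between lines, and $n$ is taken large. Condition (C3) implies $H\to\infty$, $H\le L$, $\log n=O(L)$ and $sL^4\le p^{1-c}$. It also gives $rL\to0$ for the $r$ of Section 3. By (C1), $q\asymp s$ and the eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$.

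Let $\mathbf X$ be the design matrix, $\boldsymbol\varepsilon$ the noise vector, $\|x\|_n=\|x\|_2/\sqrt n$ and $\bar\Phi=1-\Phi$. The matrix $\mathbf W=\mathbf X_{S^c}-\mathbf X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}$ has $N(0,\Omega)$ rows and is independent of $(\mathbf X_S,\boldsymbol\varepsilon)$. Define
$$
\lambda_0=\frac{a\sigma}{\sqrt n},\quad\xi=\frac{\mathbf X^T\psi(\boldsymbol\varepsilon)}n,\quad U=\frac{\Sigma_{SS}^{-1/2}\xi_S}{\lambda_0},\quad Z=\frac{\mathbf W^T\psi(\boldsymbol\varepsilon)}{n\lambda_0},
$$
$$
\Psi(h)=\frac1n\mathbf X^T\{\psi(\boldsymbol\varepsilon)-\psi(\boldsymbol\varepsilon-\mathbf Xh)\},\qquad D(t)^2=\sum_{j\notin S}(|Z_j+t\rho_j|-t)_+^2 .
$$
The function $D$ is nonincreasing. Given $\boldsymbol\varepsilon$, we have $U\sim N(0,\vartheta^2I)$ and $Z\sim N(0,\vartheta^2\Omega)$, where $\vartheta=\|\psi(\boldsymbol\varepsilon)\|_n/(a\sigma)=1+O_P(n^{-1/2})$.

### A.1 Technical Lemmas

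**Lemma A.1.** *For $1\le t\le t'$, $\log\{N(t)/N(t')\}\asymp t'^2-t^2$. Uniformly over $1\le k\le sL^4$, $t_k^2\asymp L$. In particular $t_1^2-t_*^2\asymp H$. If $\Sigma=I$, then $t_1^2-t_*^2\sim2H$.*

*Proof.* We have $N(t)=\sum_{j,\pm}\bar\Phi\{t(1\pm\rho_j)\Omega_{jj}^{-1/2}\}$, and the coefficients of $t$ lie in $[c,C]$. The normal hazard rate at $x\ge0$ lies in $[x,x+1]$. Hence $-N'(t)/N(t)\asymp t$ for $t\ge1$, and this ratio equals $t+O(1)$ if $\Sigma=I$. Integration gives the claims on differences. The order of $t_k$ follows from $(p-s)\bar\Phi(Ct)\le N(t)\le2p\bar\Phi(ct)$. ∎

**Lemma A.2.** *Let $t$ be deterministic with $t^2\asymp L$, and put $k=N(t)$.*

*(i) $D(t)^2=O_P(k/L)$.*

*(ii) If $k\to0$, then w.h.p. $|Z_j+t'\rho_j|\le t'-cL^{-1/2}$ for all $j\notin S$ and $t'\ge t$.*

*(iii) If $k\to\infty$, then w.h.p. there are a set $J\subset S^c$ with $ck\le|J|\le k$ and signs $\varsigma_j$ such that $\varsigma_j(Z_j+t'\rho_j)\ge t'+cL^{-1/2}$ for all $j\in J$ and $0\le t'\le t$.*

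*Proof.* Condition on $\boldsymbol\varepsilon$ in the event $|\vartheta-1|\le1/L$, which holds w.h.p. For $|x-t|\le1/t$, the count $\hat N(x)=\#\{j:|Z_j+x\rho_j|>x\}$ has mean $N(x/\vartheta)\asymp k$, by Lemma A.1. Part (i) follows from Markov's inequality and the bound $E(G-y)_+^2\le2\bar\Phi(y)/y^2$ for $y>0$.

We bound the variance of the count by a standard Hermite expansion (cf. Arcones, 1994). Let $\Xi$ be the correlation matrix of $Z$. Let $f_l$ be the vector of the $l$th normalized Hermite coefficients of the indicators in $\hat N(x)$. Schur's inequality for entrywise products gives $\|\Xi^{\circ l}\|_{\rm op}\le\|\Xi\|_{\rm op}\le C$. Therefore
$$
\operatorname{Var}\hat N(x)=\sum_{l\ge1}f_l^T\Xi^{\circ l}f_l\le C\sum_{l\ge1}\|f_l\|_2^2\le CE\hat N(x).
$$
Thus w.h.p. $\hat N(t-1/t)=0$ in case (ii), and $\hat N(t+1/t)\ge ck$ in case (iii). Both claims follow because $x\mapsto\pm(Z_j+x\rho_j)-x$ has slope at most $-\eta$. ∎

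**Lemma A.3.** *(i) W.h.p., $\|\mathbf Xh\|_n\le C\|h\|_2+C\sqrt{L/n}\,\|h\|_1$ for all $h$.*

*(ii) Almost surely, every $\hat\beta_\lambda$ has at most $n$ nonzero entries.*

*(iii) Let $\mathcal A=\{w:\|w\|_2\le1,\ \|w\|_1\le\sqrt k\}$, where $1\le k\le n/L$. For deterministic $\tau>0$,*
$$
\sup_{h\in\tau\mathcal A,\ w\in\mathcal A}|w^T\{\Psi(h)-a\Sigma h\}|=O_P\big(\tau\sqrt{kL/n}+\tau^2\big).
$$

*Proof.* (i) There are at most $e^n$ sets $J$ of size $\lfloor n/L\rfloor$. By Gaussian concentration, w.h.p. $\|\mathbf X_J\|_{\rm op}\le C\sqrt n$ for all of them. Split $h$ into blocks of this size, in decreasing order of magnitude, and sum.

(ii) By the optimality conditions, the signed active columns lie on one affine hyperplane of $\mathbb R^n$. Since $\mathbf X$ has a density, almost surely no $n+1$ distinct columns do so for any choice of signs.

(iii) We use the following form of Dirksen (2015, Theorem 5.5). If a class of functions has radius $d$ and Talagrand functional $\gamma_2$ in the sub-Gaussian norm, then the empirical measure $P_n$ of an i.i.d. sample satisfies
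$$
E\sup_f|P_nf^2-Pf^2|\le C\{\gamma_2^2/n+d(d+\gamma_2)/\sqrt n\}.
$$
Take $f_{h,w}=\tau^{-1}\{\psi(\varepsilon)-\psi(\varepsilon-X^Th)\}+X^Tw$. Since $\psi$ is 1-Lipschitz, the map $(h/\tau,w)\mapsto f_{h,w}$ is $C$-Lipschitz from the Euclidean norm to the sub-Gaussian norm. So $d\le C$. By the majorizing measure theorem (Talagrand, 2014), $\gamma_2$ is at most a constant times the Gaussian width of $\mathcal A\times\mathcal A$, which is $O(\sqrt{kL})$.

The identity $w^T\Psi(h)=\tau P_n(f_{h,w}^2-f_{h,-w}^2)/4$ now bounds the deviation from the mean by $O_P(\tau\sqrt{kL/n})$. Gaussian integration by parts gives $E\Psi(h)=P(|\varepsilon-X^Th|\le K)\,\Sigma h$. The probability is $a+O(\tau)$ because $g$ is bounded. ∎

**Lemma A.4.** *Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\phi(x,y)=P(|\varepsilon+x|<|\varepsilon'+y|)-1/2$. For all real $x,y$,*
$$
|\phi(x,y)-\kappa(y^2-x^2)|\le C(|x|^3+|y|^3),\qquad\phi(x,y)\ge c\min(y^2,1)-Cx^2 .
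$$

*Proof.* Factoring a difference of squares gives
$$
2\phi(x,y)=E\{\operatorname{sign}(\varepsilon'-\varepsilon+y-x)\operatorname{sign}(\varepsilon'+\varepsilon+y+x)\}.
$$
The law of $(\varepsilon'-\varepsilon,\varepsilon'+\varepsilon)$ is invariant under a sign change of either coordinate. Averaging over these changes yields
$$
2\phi(x,y)=\operatorname{sign}(y^2-x^2)\,P(|\varepsilon'-\varepsilon|<|y-x|,\ |\varepsilon'+\varepsilon|<|y+x|).
$$
The rectangle has area $4|y^2-x^2|$. The joint density is bounded, Lipschitz and equal to $\kappa/2$ at the origin. This proves the first bound.

If $|y|\ge2|x|$, the rectangle contains the centered square of side $|y|$, so $\phi\ge c\min(y^2,1)$. Otherwise $|\phi|\le Cx^2$ and $y^2\le4x^2$. This proves the second bound. ∎

### A.2 Proof of Theorem 2.1

Choose $\delta_n$ such that $\delta_n\log n\to0$ and $\delta_n^2/(r^2+\sqrt{\log n/n})\to\infty$. Let $\mathcal N=\{m:\bar R_m\le\delta_n^2\}$, and let $m_0$ minimize $\bar R_m$. W.h.p., $m_0\in\mathcal N$.

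Let $F^\delta$ be the distribution function of $|\varepsilon+\delta G|$. It satisfies $\|F^\delta-F^{\delta'}\|_\infty\le C|\delta-\delta'|$. Given the other folds, the $A_{m,i}$ in fold $v$ are i.i.d. from $F^\delta$ with $\delta=\|\hat\beta_m^{(v)}-\beta^*\|_\Sigma$. Let $F_m$ be the average of these $V$ distribution functions, and let $\hat F_m$ be the empirical distribution function of all the $A_{m,i}$. There are almost surely no ties within a fold, so the jumps of $\hat F_m$ are at most $V/n$.

**Step 1: the rank sums.** Put $\mu_{m,j}=\int F_m\,dF_j-1/2=-\mu_{j,m}$. Integrating Lemma A.4 gives
$$
\mu_{m,j}=\kappa(\bar R_j-\bar R_m)+O(\bar R_j^{3/2}+\bar R_m^{3/2}),\qquad\mu_{m,j}\ge c\min(\bar R_j,1)-C\bar R_m.\tag{2}
$$
We have $\hat\mu_{m,j}=\int\hat F_m(x-)\,d\hat F_j(x)-1/2$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality within each fold, take a union bound, and integrate by parts. This gives
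$$
\max_m\|\hat F_m-F_m\|_\infty+\max_{m,j}|\hat\mu_{m,j}-\mu_{m,j}|=O_P(\sqrt{\log n/n}).\tag{3}
$$

For $m,j\in\mathcal N$ we need a better bound. Since $\int\hat F_j\,d\hat F_j=1/2+O(1/n)$,
$$
\hat\mu_{m,j}-\mu_{m,j}=\int\{(\hat F_m-F_m)-(\hat F_j-F_j)\}\,d\hat F_j+\int(F_m-F_j)\,d(\hat F_j-F_j)+O(1/n).
$$
We bound both integrals one fold at a time, conditioning on the remaining folds.

For $m\in\mathcal N$, the variable $\mathbb 1\{A_{m,i}\le x\}-\mathbb 1\{|\varepsilon_i|\le x\}$ has second moment at most $C\delta_n$. Bracket these variables over $x$, using the quantiles of both laws at multiples of $1/n$. Bernstein's inequality and a union bound over brackets, folds and candidates show that the first integrand is uniformly $O_P(\sqrt{\delta_n\log n/n})$. Here the empirical process of the $|\varepsilon_i|$ cancels between $m$ and $j$.

Next, $F_m-F_j$ is an average of differences of members of the deterministic family $\{F^\delta-F^0:0\le\delta\le\sqrt V\delta_n\}$. These functions are bounded by $C\delta_n$ and are Lipschitz in $\delta$. Hoeffding's inequality on a $1/n$-net of $\delta$ shows that the second integral is uniformly $O_P(\delta_n\sqrt{\log n/n})$.

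Finally, $\bar R_m^{3/2}\le C\delta_nx_m+O_P(r^3)$ on $\mathcal N$. With (2) we obtain, uniformly over $m,j\in\mathcal N$,
$$
|\hat\mu_{m,j}-\kappa(x_j-x_m)|\le C\delta_n(x_j+x_m)+O_P\big(\sqrt{\delta_n\log n/n}+r^3\big).\tag{4}
$$

**Step 2: the bootstrap.** Fix $m$ and condition on the data. Order the multipliers according to $A_{m,i}$, and interchange the two sums in (1). Jointly in $j$,
$$
T^*_{m,j}\overset d=\int\mathbb B\{\hat F_m(x-)\}\,d\hat F_j(x),
$$
where $\mathbb B$ is a standard Brownian bridge. Each integral is at least $\min\mathbb B$. Hence
$$
\hat p_m\le\exp(-2T_m^2)\qquad\text{if }T_m<0.\tag{5}
$$

Suppose that $\bar R_m,\bar R_j\le C\delta_n^2$. Then $\|\hat F_m-\hat F_j\|_\infty=O_P(\delta_n)$ uniformly, by (3). At the $l$th order statistic of the $A_{j,i}$, the argument of $\mathbb B$ is therefore $l/n+O_P(\delta_n)$. By continuity of $\mathbb B$, the conditional law of $T^*_{m,j}$ converges, uniformly over such pairs, to that of $\int_0^1\mathbb B(u)\,du\sim N(0,1/12)$.

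With screening, (2) and (3) show that w.h.p. $\bar R_j\le C\delta_n^2$ for all $m\in\mathcal N$ and $j\in\hat J_m$. The same bridge serves every $j$, so the minimum over a nonempty $\hat J_m$ has the same limit law. Together with (5), this shows in both versions that every accepted $m\in\mathcal N$ with nonempty $\hat J_m$ satisfies $T_m\ge-c^+-o_P(1)$, uniformly.

**Step 3: the two inclusions.** W.h.p., every $m\notin\mathcal N$ has $\hat\mu_{m,m_0}\le-c\delta_n^2$, by (2) and (3). Then $m_0\in\hat J_m$, and $m$ is rejected by (5). If $m\in\mathcal N\setminus\{m_0\}$ is accepted, then $\sqrt n\hat\mu_{m,m_0}\ge-c^+-o_P(1)$. This holds also when $m_0\notin\hat J_m$, since then $\hat\mu_{m,m_0}>0$. Taking $j=m_0$ in (4) proves the right inclusion.

Now suppose that $\kappa\sqrt n\,x_m\le c^-$, so that $\bar R_m=O_P(r^2)$. By (2) and (3), w.h.p. $\hat\mu_{m,j}>0$ for all such $m$ and all $j\notin\mathcal N$. If $\hat J_m$ is empty or $T_m>0$, then $\hat p_m\ge1/2$. Otherwise the minimum defining $T_m$ is attained at some $j\in\mathcal N$. For this $j$, Step 2 and (4) give
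$$
\hat p_m\ge\Phi(\sqrt{12}\,T_m)-o_P(1),\qquad T_m\ge-\kappa\sqrt n\,x_m-o_P(1)-O_P(\sqrt n\,r^3).
$$
This proves the left inclusion. ∎

### A.3 Proof of Theorem 2.2

Let $n_1=(1-1/V)n$, and index a candidate $\lambda$ by $t=\lambda\sqrt{n_1}/(a\sigma)$. Its refit has the penalty $a\sigma t/\sqrt n$, and hence the same index $t$.

Apply Theorem 3.2, with the nonzero choice of $\nu$, to each training sample and to the full sample. Below, $r$, $\omega$ and $t_+$ refer to the training samples. This $t_+$ is no larger than that of the full sample. By (C4), the grid has mesh $o(1)$ in $t^2$ on $[0,t_+]$.

By part (a), the first grid point above $t_*$ is within $o_P(\omega)$ of the minimal risk in every fold. Also $\sqrt n\,\omega\asymp1+\Theta_n$. Averaging (a) over the folds gives, uniformly over candidates $m$ with $t\in[t_*,t_+]$,
$$
\kappa\sqrt n\,x_m=(1+o_P(1))\,\Theta_n\frac{t^2-t_*^2}{t_1^2-t_*^2}+o_P(1+\Theta_n).\tag{6}
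$$
We have $\bar R_{\min}\le Cr^2$ w.h.p., $r\log n\to0$, and $r^3=o(r^2/L)=o(\omega)$. So Theorem 2.1 applies with $\epsilon_n=o_P(1+\Theta_n)$. By part (b) with $C_1$ large, w.h.p. no candidate with $t\ge t_+$ is accepted.

In case (i), choose a small $\delta>0$ and a grid point at which the fraction in (6) tends to $1+\delta$. This point is accepted w.h.p. The selected index $\hat t$ then satisfies $t_1^2+c\delta H\le\hat t^2\le t_+^2$, and part (c) gives sign recovery.

In case (ii), for small $\delta>0$, (6) shows that w.h.p. all candidates whose fraction is at least $1-\delta$ are rejected. Every accepted index then satisfies $t^2\le t_1^2-c\delta H$, and part (c) gives failure.

In case (iii), $\Theta_n\to0$ and $qt_*^2=o(\sqrt n)$. Equation (6) becomes $\kappa\sqrt n\,x_m=(1+o_P(1))\kappa\sqrt n\,q\lambda^2/a^2+o_P(1)$. Theorem 2.1 with $c^-=c^+$ now gives the formula for $\hat\lambda$. ∎

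### A.4 Proof of Theorem 2.3

We use Section A.2 with $r^2=n^{-1/2}\log n$ and $\delta_n=n^{-1/4}\log n$. Its Step 1 does not depend on the bootstrap.

The new weight of $e_i$ is the empirically centered value of $\hat F_m(A_{j,i}-)-\hat F_j(A_{m,i})$. The conditional standard deviation of each bootstrap coordinate is therefore at most one. By a Gaussian union bound, acceptance requires $T_m\ge-C\sqrt{\log n}$. Every $m\notin\mathcal N$ has $T_m\le-c\sqrt n\,\delta_n^2=-c\log^2n$ w.h.p., and is rejected.

Let $m\in\mathcal N$ and $j\in\hat J_m$. As before, $\bar R_j\le C\delta_n^2$. Both $\hat F_m$ and $\hat F_j$ are uniformly within $O_P(\delta_n)$ of the Lipschitz function $F^0$. Chi-square concentration within folds gives, w.h.p. for all pairs,
$$
n^{-1}\sum_i(A_{m,i}-A_{j,i})^2\le C(\bar R_m+\bar R_j).
$$
So the standard deviations are uniformly $O_P(\delta_n)$, and acceptance requires $T_m\ge-O_P(\delta_n\sqrt{\log n})$. Taking $j=m_0$ in (4), we find that all accepted candidates satisfy
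$$
x_m=O_P(n^{-5/8}\log n)=o_P(sH/n).
$$
Apply Theorem 3.2(a) and (b) to each training sample, now with $\nu=0$. Every accepted index has $t^2\le t_*^2+o_P(H)$. Since $t_1^2-t_*^2\asymp H$, part (c) for the full sample completes the proof. ∎

### A.5 Proof of Theorem 3.1

Apply Theorem 3.2 with $\nu=0$. By (a) and (c), the index with $t^2=t_1^2+\delta H$ recovers $S$ w.h.p., at an excess risk of at most $(1+C\delta+o_P(1))\Pi_n$.

Conversely, w.h.p. every index that recovers $S$ has $t^2>t_1^2-\delta H\ge t_*^2$. If $t\le t_+$, its excess risk is at least $(1-C\delta-o_P(1))\Pi_n$, by (a). If $t>t_+$, it is at least $\Pi_n$, by (b) with $C_1$ large. Let $\delta\to0$. ∎

### A.6 Proof of Theorem 3.2

**Preliminaries.** For $h=\beta-\beta^*$, define
$$
Q(h)=\frac1n\sum_i\ell(\varepsilon_i-X_i^Th)+\lambda(z^Th_S+\|h_{S^c}\|_1).
$$
The Lasso objective minus $\lambda\|\beta^*\|_1$ is at least $Q$, with equality on the open set $\mathcal O=\{h:\|h\|_\infty<\beta_{\min}\}$. By convexity, a Lasso minimizer in $\mathcal O$ minimizes $Q$. If $Q$ has minimizers and all lie in $\mathcal O$, the two problems have the same minimizers.

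A point outside $\mathcal O$ has risk at least $c\beta_{\min}^2\gg r^2$. In proving lower bounds we may therefore assume that the Lasso error $h$ minimizes $Q$.

Put $u=\Sigma_{SS}^{-1/2}z$, so that $\|u\|_2^2=q$. We use the coordinates
$$
y=h_{S^c},\qquad b=\Sigma_{SS}^{-1/2}(\Sigma h)_S .
$$
Direct calculation gives $\|h\|_\Sigma^2=\|b\|_2^2+y^T\Omega y$ and
$$
Q(h)-Q(0)=\int_0^1h^T\Psi(xh)\,dx-\lambda_0\{(U-tu)^Tb+(Z+t\rho)^Ty-t\|y\|_1\}.\tag{7}
$$
The integral is nonnegative, since $\psi$ is nondecreasing.

For $w\in\mathbb R^{S^c}$, let $\tilde w=(-\Sigma_{SS}^{-1}\Sigma_{SS^c}w,\ w)\in\mathbb R^p$. Then $\tilde w^T\Sigma h=w^T\Omega y$, $\|\tilde w\|_2\le C\|w\|_2$ and $\|\tilde w\|_1\le\|w\|_1+C\sqrt s\|w\|_2$. The optimality conditions for $Q$ give
$$
\Psi(h)_S=\xi_S-\lambda z,\qquad\tilde w^T\Psi(h)\ge\lambda_0\{(Z+t\rho)^Tw-t\|w\|_1\},\tag{8}
$$
with equality for $w=y$.

Suppose that $k\to\infty$ and $k\le sL^4$. Apply Lemma A.2(iii) at $t_k$, and put $w_j=\varsigma_j|J|^{-1/2}$ on $J$ and $w_j=0$ elsewhere. This is a unit vector with at most $k$ nonzero entries. By (8), w.h.p. every minimizer of $Q$ satisfies
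$$
\tilde w^T\Psi(h)\ge c\sqrt{k/(nL)}\qquad\text{whenever }t\le t_k.\tag{9}
$$

Let $t_-=t_{C_2sL^3}$, where the constant $C_2\ge1$ is chosen in Step 3. Put $B(t)=\sigma^2\|U-tu\|_2^2/n$. Both $\|U\|_2$ and $u^TU$ are $O_P(\sqrt s)$. Hence, uniformly over $t\ge t_-$,
$$
B(t)=(1+o_P(1))\frac{\sigma^2qt^2}n,\qquad B(t)-B(t_*)=(1+o_P(1))\frac{\sigma^2q(t^2-t_*^2)}n.\tag{10}
$$

**Step 1: localization.** Let $t\in[t_-,t_+]$ and $t'=(1-1/L)t$. By (C1),
$$
(Z+t\rho)^Ty-t\|y\|_1\le D(t')\|y\|_2-\eta t\|y\|_1/L .
$$
Lemmas A.1 and A.2(i) give $D(t')\le D((1-1/L)t_-)=O_P(\sqrt sL)$. Also $\|U-tu\|_2\le C\sqrt s\,t$ w.h.p. Outside an event of arbitrarily small probability, (7) therefore shows that, for a constant $M$ and all these $t$, every $h$ with $Q(h)\le Q(0)$ satisfies
$$
\int_0^1h^T\Psi(xh)\,dx+\frac{\eta\lambda_0t}L\|y\|_1\le M\lambda_0\sqrt s\,(t+L)\|h\|_2.\tag{11}
$$
We work outside that event from now on. Since $t\ge c\sqrt L$, (11) implies $\|h\|_1\le\sqrt{k'}\|h\|_2$, where $k'\ge sL^3$ is a constant multiple of $sL^3$.

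Let $\mathcal A$ be the set in Lemma A.3(iii) with parameter $k'$. Let $\tau$ be a large constant multiple of $(r^2+sL^2/n)^{1/2}$, and let $\Delta$ be the supremum in that lemma. Since $r^2\ge sL/n$, condition (C3) gives
$$
\Delta=O_P\big(r\sqrt{sL^5/n}+r^2\big)=o_P(r/L),\qquad r\Delta+\Delta^2=o_P(\omega).\tag{12}
$$
Suppose that $Q(h)\le Q(0)$ and $\|h\|_2=\tau$. Then $h\in\tau\mathcal A$, so the integral in (11) is at least $c\tau^2-\tau\Delta$. For a large enough multiple in the definition of $\tau$, this exceeds the right side of (11) w.h.p., a contradiction. The set $\{Q\le Q(0)\}$ is closed, convex and contains zero, so it lies in $\tau\mathcal A$. In particular, $Q$ has minimizers.

**Step 2: the risk on $[t_*,t_+]$.** Let $h$ minimize $Q$ for some $t\in[t_-,t_+]$. Unit vectors supported on $S$ belong to $\mathcal A$. The first equation of (8), together with (12), thus gives, uniformly in $t$,
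$$
\big\|b-\sigma n^{-1/2}(U-tu)\big\|_2\le C\Delta,\qquad\|b\|_2^2=B(t)+o_P(\omega).\tag{13}
$$
In particular $\|b\|_2=O(r)$ w.h.p. Now take $w=y$ in (8). Since $\tilde y\in C\|h\|_2\mathcal A$,
$$
a\,y^T\Omega y\le\lambda_0D(t)\|y\|_2+C\Delta(\|b\|_2+\|y\|_2).
$$
Hence $\|y\|_2^2=O(D(t)^2/n+r\Delta+\Delta^2)$. For $t\ge t_*$, Lemma A.2(i) gives $D(t)^2\le D(t_*)^2=O_P(s)$, so $\|y\|_2^2=o_P(\omega)$. All minimizers of $Q$ then lie in $\mathcal O$ w.h.p., and
$$
R(t)=B(t)+o_P(\omega)\qquad\text{uniformly on }[t_*,t_+].\tag{14}
$$

**Step 3: smaller penalties do not improve the risk.** We show that
$$
\inf_{t\le t_*}R(t)\ge B(t_*)-o_P(\omega).\tag{15}
$$
Put $t_\circ=t_{sLH^2}$, so that $t_-\le t_\circ\le t_*$. There are three ranges.

On $[t_\circ,t_*]$, Lemma A.1 gives $t_*^2-t^2=O(\log H)=o(H)$. The bound follows from $R(t)\ge\|b\|_2^2$, (10) and (13).

On $[t_-,t_\circ]$, we have $t_*^2-t^2=O(\log L)=O(H)$. So $\|b\|_2^2\ge B(t_*)-CsH/n-o_P(\omega)$. Apply (9) with $k=sLH^2\le k'$. Since $\tilde w\in C\mathcal A$, we get $a\,w^T\Omega y\ge cH\sqrt{s/n}-C\Delta$. Therefore
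$$
y^T\Omega y\ge csH^2/n-C\Delta^2 .
$$
As $H\to\infty$, the term $csH^2/n$ outweighs $CsH/n$, and the bound follows.

On $(0,t_-]$, apply (9) with $k=C_2sL^3$. By Lemma A.3(ii), $h$ has at most $n+s$ nonzero entries. Lemma A.3(i) then gives $\|\mathbf Xh\|_n\le C\sqrt L\|h\|_2$ and $\|\mathbf X\tilde w\|_n\le C$. Since $\psi$ is 1-Lipschitz,
$$
c\sqrt{C_2sL^2/n}\le\tilde w^T\Psi(h)\le\|\mathbf X\tilde w\|_n\|\mathbf Xh\|_n\le C\sqrt L\|h\|_2 .
$$
So $R(t)\ge cC_2sL/n$, where $c$ does not depend on $C_2$ once $n$ is large. Choose $C_2$ so that this exceeds $B(t_*)$ w.h.p. This proves (15).

**Step 4: large penalties.** W.h.p., $\|\xi\|_\infty\le C\lambda_0\sqrt L$. If $C_1$ is large and $t\ge t_+$, this is at most $\lambda/2$. Convexity of the loss and $Q(h)\le Q(0)$ then give $\|y\|_1\le3\|h_S\|_1$. By Lemma A.3(i), $\|\mathbf Xh\|_n\le C\|h\|_2$. The first equation of (8) yields
$$
\lambda s/2\le|z^T\Psi(h)_S|\le\|\mathbf X_Sz\|_n\|\mathbf Xh\|_n\le C\sqrt s\|h\|_2 .
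$$
Hence $R(t)\ge cs\lambda^2\ge cC_1r^2$, which is (b).

Combining (b), (10), (14) and (15) for $\nu=0$ gives $R_*=B(t_*)+o_P(sH/n)$. Part (a), for either choice of $\nu$, now follows from (10) and (14).

**Step 5: the support.** For $t\in[0,t_+]$, let $h_t$ minimize $Q$ over vectors supported on $S$. The localization in Step 1 and the bound (13) apply on this whole interval, because the $\ell_1$ bound is now automatic. So w.h.p. all these minimizers exist and satisfy $\|h_t\|_2+\|\mathbf Xh_t\|_n=O(r)$. They lie in $\mathcal O$, and hence they are exactly the errors of the Lasso restricted to $S$.

Since $\psi$ is nondecreasing and 1-Lipschitz,
$$
\|\psi(\boldsymbol\varepsilon-\mathbf Xh)-\psi(\boldsymbol\varepsilon-\mathbf Xh')\|_n^2\le(h-h')^T\{\Psi(h)-\Psi(h')\}.\tag{16}
$$
Put $d_t=\psi(\boldsymbol\varepsilon)-\psi(\boldsymbol\varepsilon-\mathbf Xh_t)$. Then $\|d_t\|_n=O(r)$. By (16) and the first equation of (8), $\|d_t-d_{t'}\|_n^2\le|t-t'|$.

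The path $d_t$ depends only on $(\mathbf X_S,\boldsymbol\varepsilon)$. Given these, $\Gamma_j(t)=\mathbf W_j^Td_t/(n\lambda_0)$ is centered Gaussian with standard deviation $O(r)$. Take a union bound over $j$ and over an $n^{-3}$-net of $[0,t_+]$. Between net points the error is $O(1/n)$, because $\max_j\|\mathbf W_j\|_n\le C$ w.h.p. Thus
$$
\sup_{j,t}|\Gamma_j(t)|=O_P(r\sqrt L)=o_P(L^{-1/2}).
$$
For $j\notin S$, the score at the restricted solution is
$$
n^{-1}\mathbf X_j^T\psi(\boldsymbol\varepsilon-\mathbf Xh_t)=\lambda_0\{Z_j+t\rho_j-\Gamma_j(t)\}.
$$

At $t^2=t_1^2-\delta H$, Lemma A.1 gives $N(t)\to\infty$. By Lemma A.2(iii), w.h.p. some score exceeds $\lambda$ in absolute value, at this $t$ and at all smaller ones. No restricted solution then solves the full problem, so $\operatorname{supp}\hat\beta_\lambda\ne S$.

At $t^2=t_1^2+\delta H$, we have $N(t)\to0$. By Lemma A.2(ii), w.h.p. all these scores are strictly less than $\lambda$ in absolute value, from this $t$ up to $t_+$. So $\beta^*+h_t$ solves the full problem. By (16) and the monotonicity of the subdifferential of $\|\cdot\|_1$, all solutions have the same scores. They therefore vanish off $S$, their errors lie in $\mathcal O$, and they have the signs of $\beta^*$. This proves (c). ∎
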